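\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{The Rate Loss of Optimal Codes for Tandem Duplications in Nanopore Reads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We model a nanopore reader as reporting the compositions of all length-$\ell$ windows of a $q$-ary word, and a backtracking error as a tandem duplication of length $k$ in this report. Yu, Ye and Schwartz found the optimal asymptotic rate $\rho$ for unboundedly many errors when $\ell\mid k$, and gave general bounds on it. For every fixed $q$, we determine $1-\rho$ up to a factor polynomial in $k$, uniformly in $\ell$. Its behavior changes at an explicit ratio $\alpha_q\in(3/2,2)$, with $\alpha_4\approx1.869$. If $k\to\infty$ and $\limsup\ell/k<\alpha_q$, then $1-\rho\sim(q-1)q^{-k-\ell}/\ln q$. Beyond this ratio the known upper bound on $\rho$ has the wrong exponent, and for all $\ell\geq2k$ the loss is $((q^2+q-1)/q^5)^k$ up to a polynomial factor. We also show that the known upper bound is attained only when $\ell\mid k$, and identify $\rho$ for $\ell=2$. For a constant number $t$ of errors, we prove that the optimal redundancy is $t\log_qn+O(1)$ for all fixed $k$ and $\ell$, which was open for $\ell\nmid k$.
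\end{abstract}

\begin{IEEEkeywords}
Nanopore sequencing, tandem duplication, zero-error capacity, constrained systems
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{NA} is dense and durable, which makes it a candidate medium for archival storage~\cite{Church}. Nanopore sequencers are an attractive way of reading it, but they make errors of their own kind. Several adjacent bases affect each measurement, and the strand sometimes slips backwards, so that a stretch of measurements is repeated.

Information-theoretic models of this process were developed in~\cite{Mao}. In the model we use, each measurement is the composition of a window of length $\ell$. Substitutions in this model were studied in~\cite{BanSub,SunGe}, and deletions in~\cite{BanDel}. Coding against backtracking and skipping was considered in~\cite{Chee}. The recent papers~\cite{XieChen,YeGe} correct deletions when each window is read in full.

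A backtracking error is a tandem duplication of length $k$ in the vector of measurements. For $\ell=1$, Jain \emph{et al.}~\cite{Jain} found optimal codes for unboundedly many duplications, and Kova\v{c}evi\'c and Tan~\cite{KovTan} found the optimal redundancy for a constant number of them.

The closest work to ours is that of Yu, Ye and Schwartz~\cite{YYS}, who considered general $\ell$. Let $\rho$ be the optimal asymptotic rate for unboundedly many errors, and let $h=\min(k,\ell)$. For $k,\ell\geq2$ they gave an upper bound on $\rho$, exact when $\ell\mid k$, which makes the \emph{loss} $1-\rho$ at least $(q-1)q^{-k-\ell}/\ln q$. In the other direction they showed that the loss is $O(h!\,q^{-k-h})$ when $q$ is large enough in terms of $k$ and $\ell$, and $O(1/k)$ in general. For fixed $q$ and $\ell$ proportional to $k$, only the second estimate applies once $k$ is large, so the gap is exponential. For $t$ errors they obtained redundancy $t\log_qn+O(1)$, and proved it optimal when $\ell\mid k$. We know of no later improvement of these results.

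Our main result, Theorem~\ref{th:main}, closes the exponential gap. For fixed $q$ and all $k,\ell\geq1$, the loss equals
\[
q^{-k-\ell}+\pi_{k,\ell}
\]
up to a factor polynomial in $k$, where $\pi_{k,\ell}$ is the explicit product~\eqref{eq:pi}. The first term comes from periodic factors of the stored word, as in~\cite{YYS}. The second comes from a different ambiguity: two duplications at distance $\ell$ can hide a transposition of adjacent letters. When $k\to\infty$ and $\ell/k$ stays below a threshold $\alpha_q$ by a fixed margin, the first term dominates and we obtain the leading constant as well. Above the threshold the second term dominates. In particular, for fixed $k$ the rate stays bounded away from $1$ as $\ell\to\infty$, although the bound of~\cite{YYS} tends to $1$.

Three further results hold for all $q$. The upper bound of~\cite{YYS} is strict whenever $\ell\nmid k$ (Theorem~\ref{th:strict}). For $\ell=2$ and odd $k$, the rate is the capacity of an explicit constraint (Theorem~\ref{th:two}); this also corrects a value stated for $k=1$ in the arXiv version of~\cite{YYS}. Finally, the redundancy $t\log_qn+O(1)$ is optimal for all fixed $k$, $\ell$ and $t$ (Theorem~\ref{th:t}).

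We take the derivative and the description of confusable words from~\cite{Jain,YYS}. The lower bounds in~\cite{YYS} count words whose read vectors have no duplication at all. We instead allow duplications, and forbid only patterns that are unavoidable in an ambiguity. The remaining words are counted by the method of Miller and Rosenfeld~\cite{Miller,Rosenfeld} or, as in~\cite{YYS}, by the Lov\'asz Local Lemma.

Section~\ref{sec:pre} sets up the notation and tools. Sections~\ref{sec:unb} and~\ref{sec:const} treat an unbounded and a constant number of errors, respectively. Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:pre}

Fix $q\geq2$. Unless we say otherwise, implied constants and the positive constants $c,c'$ depend only on $q$. Intervals are intervals of integers. Random words are uniform. Put
\[
K=k+\ell-1,\qquad\theta=\frac{2q-1}{q^2}\in\Big[\frac1q,\frac34\Big],\qquad U(X)=1+X+\dots+X^{\ell-1}.
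\]

Let $\sz_0,\dots,\sz_{q-1}$ be linearly independent real vectors. For $x\in\Z_q^n$, put $e_j=\sz_{x_j}$ if $j\in[1,n]$, and $e_j=0$ otherwise. Define
\[
R_j=e_{j-\ell+1}+\dots+e_j,\qquad y_j=R_j-R_{j-k}.
\]
For a second word $x'$ we write $e'_j,R'_j,y'_j$. The \emph{read vector} of $x$ is $(R_1,\dots,R_{n+\ell-1})$. A tandem duplication replaces a factor $v$ of length $k$ of the read vector by $vv$. A code $\mathcal C\subseteq\Z_q^n$ \emph{corrects $t$ errors} if no two codewords give the same output after at most $t$ duplications each. Its redundancy is $n-\log_q|\mathcal C|$.

A \emph{block} is an occurrence of $0^k$. A \emph{zero run} is a maximal, possibly empty, run of zeros. The \emph{reduction} $\mu(w)$ of a sequence $w$ replaces the length of each zero run by its residue modulo $k$. Adding or removing a common prefix or suffix does not affect whether two sequences have the same reduction.

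\begin{lemma}[{\cite[Lemma 9]{YYS}}]\label{lem:nuc}
Two words of length $n$ give a common output after finitely many duplications if and only if they have the same \emph{nucleus} $\mu(y_1,\dots,y_{n+\ell-1})$.
\end{lemma}

Thus the largest code correcting any number of errors has size $M(n)$, the number of nuclei of words of length $n$.

For $n\geq K$ let $\partial x=(y_{K+1},\dots,y_n)$. As generating functions,
\begin{equation}\label{eq:gen}
y(X)=(1-X^k)\,U(X)\,e(X).
\end{equation}
The multiplier has degree $K$, and its extreme coefficients are $\pm1$. Hence $y_j$ and $x[j-K,j-1]$ determine $x_j$, while $y_j$ and $x[j-K+1,j]$ determine $x_{j-K}$. We use two consequences for a random word.
\begin{itemize}
\item[(P1)] Given the letters before position $j$, the entry $y_j$ takes any prescribed value with probability at most $1/q$.
\item[(P2)] The forms $e_1,\dots,e_K,y_{K+1},\dots,y_n$ are a basis of the linear forms in $e_1,\dots,e_n$ with scalar coefficients. Any $r$ independent forms vanish together with probability at most $q^{-r}$, since the letters in $r$ pivot positions are then determined by the others (cf.~\cite{Odlyzko}).
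\end{itemize}

The \emph{weight} of a set of words $\cF$ is $\sum_{u\in\cF}q^{-|u|}$. The next lemma is a case of the argument of~\cite{Miller,Rosenfeld}.

\begin{lemma}\label{lem:count}
Suppose that $\cF$ has weight $\sigma$, its words have length at most $L$, and $4L\sigma\leq1$. Put $\epsilon=\sigma(1+4L\sigma)$. Then at least $q^n(1-\epsilon)^n$ words of length $n$ have no factor in $\cF$.
\end{lemma}
\begin{IEEEproof}
Let $a_n$ count these words, and assume that $a_{j+1}\geq q(1-\epsilon)a_j$ for $j<n$. Appending a letter can create a forbidden factor only as a suffix. Hence
\[
a_{n+1}\geq qa_n-\sum_{u\in\cF,\,|u|\leq n+1}a_{n+1-|u|}\geq qa_n\big(1-\sigma(1-\epsilon)^{-L}\big).
\]
Since $(1-\epsilon)^{-L}\leq(1-2L\sigma)^{-1}\leq1+4L\sigma$, the induction continues.
\end{IEEEproof}

\begin{lemma}[{Local Lemma; \cite[Lemma 5.1.1]{AS} with all parameters $2p$}]\label{lem:lll}
Suppose each of $N$ events has probability at most $p$ and is mutually independent of all but at most $d\geq1$ of the others. If $4pd\leq1$, then none of them occurs with probability at least $(1-2p)^N$.
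\end{lemma}

\section{Correcting an Unbounded Number of Errors}\label{sec:unb}

We first pass from nuclei to a set of representatives that is closed under taking factors.

\begin{definition}
Words $x,x'$ of length at least $K$ are \emph{equivalent} if they have the same first $K$ letters, the same last $K$ letters, and $\mu(\partial x)=\mu(\partial x')$. A word is \emph{minimal} if it comes first in its class, where words are ordered by length and then lexicographically. Words shorter than $K$ are also called minimal.
\end{definition}

\begin{lemma}\label{lem:min}
Factors of minimal words are minimal. The limit $\rho=\lim_{n\to\infty}\frac1n\log_qM(n)$ exists, and the number of minimal words of length $n$ is $q^{\rho n+o(n)}$.
\end{lemma}
\begin{IEEEproof}
Replacing a factor by an equivalent one gives an equivalent word, which proves the first claim. So the number $m(n)$ of minimal words is submultiplicative. It is positive, because a word whose $\partial x$ has no zero entry has no shorter equivalent. By Fekete's lemma, $\frac1n\log_qm(n)$ converges.

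The entries $y_1,\dots,y_K$ depend only on the first $K$ letters, and the entries after $y_n$ only on the last $K$. Two words that share these letters are therefore equivalent exactly when they have the same nucleus. Hence the number of classes meeting $\Z_q^n$ lies between $M(n)$ and $q^{2K}M(n)$. It also lies between $m(n)$ and $\sum_{i\leq n}m(i)$.
\end{IEEEproof}

Following~\cite{YYS}, call a word \emph{fine} if it has no $k$-periodic factor of length $K+k$. Such a factor is equivalent to its own first $K$ letters, so minimal words are fine. A word is fine when its differences $x_j-x_{j-k}$ contain no $K$ consecutive zeros. The number of fine words therefore grows like $\lambda^n$, where $\lambda$ is the largest real root of $X^{K+1}-qX^K+q-1$ (see~\cite{Jain}). This is the bound $\rho\leq\log_q\lambda$ of~\cite[Theorem 19]{YYS}. Since $\lambda=q-(q-1)\lambda^{-K}\leq q-(q-1)q^{-K}$, it gives
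\begin{equation}\label{eq:old}
(1-\rho)\ln q\geq(q-1)q^{-k-\ell}.
\end{equation}
Equality $\rho=\log_q\lambda$ holds when $\ell\mid k$~\cite{Jain,YYS}. There are no other cases.

\begin{theorem}\label{th:strict}
If $\ell\nmid k$, then $\rho<\log_q\lambda$.
\end{theorem}
\begin{IEEEproof}
Let $v$ be the prefix of length $K+k\ell$ of $10^{\ell-1}10^{\ell-1}\cdots$. It is fine, because $\ell\nmid k$. It is not minimal, because $\partial v=0^{k\ell}$ and its first and last $K$ letters agree.

Consider the de Bruijn graph whose edges are the fine words of length $|v|$ and whose vertices are the fine words of length $|v|-1$. Given two vertices $u,u'$, choose letters $a,b$ so that, in $uabu'$, the letter $a$ differs from the one $k$ places before it and $b$ differs from the one $k$ places after it. Only $k<K$ differences lie between these two nonzero differences, so $uabu'$ is fine. Thus the graph is strongly connected. By the Perron--Frobenius theorem, deleting the edge $v$ strictly decreases its spectral radius $\lambda$.
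\end{IEEEproof}

To analyze a block, put $d_j=e_{j+k}-e_j$, so that $y_{K+i}=d_i+\dots+d_{i+\ell-1}$. If $y[K+1,K+k]$ is a block, then $d_1,\dots,d_K$ is $\ell$-periodic. In other words, the equation
\[
Q_j:\qquad e_j+e_{j+k+\ell}=e_{j+k}+e_{j+\ell}
\]
holds for $j\in[1,k-1]$. This is an equality of two multisets of letters, and it also appears in~\cite[Lemma 13]{YYS}. Note that a nonzero vector $\sz_b-\sz_a$ determines both $a$ and $b$. For $\ell=2$ this is enough to find all minimal words.

\begin{theorem}\label{th:two}
Let $\ell=2$ and let $k$ be odd. The minimal words are exactly those with no $k$-periodic factor of length $2k+1$ and no $2$-periodic factor of length $3k+1$. Thus $\rho$ is the capacity of this finite-type constraint. For $k=1$, $q^\rho$ is the largest real root of
\[
X^3-(q-2)X^2-(2q-3)X-(q-1).
\]
\end{theorem}
\begin{IEEEproof}
Each listed factor is equivalent to its first $K=k+1$ letters, so minimal words avoid them. It remains to show that distinct equivalent words $x,x'$ cannot both avoid them.

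Suppose they do, and take the first zero run whose lengths in $\partial x$ and $\partial x'$ differ. The words agree up to the start of this run, and the longer version has length at least $k$. Along it $d_{j+1}=-d_j$, and $d_j\neq0$ since the words are fine. So the letters on which it depends alternate between two distinct values $a,b$. Its length is then less than $2k$, and the two lengths differ by exactly $k$.

As $k$ is odd, one word leaves the run ending in $ab$ and the other ending in $ba$. Their last $K$ letters are equal, so they do not stop here. The next entries of $\partial x$ and $\partial x'$ are nonzero and have the forms $\sz_s-\sz_a$ and $\sz_{s'}-\sz_b$. They differ, a contradiction.

For $k=1$, classify words by whether they end in $aa$, in neither $aa$ nor $aba$, or in $aba$, where $a\neq b$. The transfer matrix has rows $(0,q-1,0)$, $(1,q-2,1)$ and $(1,q-2,0)$. Its characteristic polynomial is the stated cubic.
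\end{IEEEproof}

\begin{remark}
Theorem 12 of the arXiv version of~\cite{YYS} states that $\rho=\log_q(q-1)$ for $k=1$ and $\ell\geq2$. This fails at $\ell=2$, because the cubic equals $-(q-1)^2$ at $q-1$. For example, $q=2$ gives $\rho\approx0.4057$ and not $0$. We do not use that statement, and we have not checked whether the journal version retains it.
\end{remark}

We turn to general $k$ and $\ell$, starting with the probability of one block.

\begin{lemma}\label{lem:one}
Let $h=\min(k,\ell)$. A block starts at a given position of $\partial x$ with probability at most $q^{-k}\theta^{h-1}$. The probability that this happens while the $K+k$ letters on which the block depends are not $k$-periodic is $O(q^{-k}e^{-c\sqrt k})$.
\end{lemma}
\begin{IEEEproof}
Take the block to be $y[K+1,K+k]$. By (P1), it costs a factor $q^{-k}$ in addition to any condition it forces on $x[1,K]$.

It forces $x_j\in\{x_{j+k},x_{j+\ell}\}$ for $j\in[1,h-1]$. Given $x[h,K]$, this has probability $\prod_j|\{x_{j+k},x_{j+\ell}\}|/q$. If $k\neq\ell$, the pairs $\{j+k,j+\ell\}$ form a forest, so the factors are independent with mean $\theta$. If $k=\ell$, each factor is $1/q\leq\theta$. This proves the first claim, and the second when $\ell\geq\sqrt k$.

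In the nonperiodic case some $d_j$ is nonzero. Then $x[1,K]$ is constant on the class of $j$ modulo $\ell$. This has probability at most $\ell q^{1-\lfloor K/\ell\rfloor}$, which suffices when $\ell<\sqrt k$.
\end{IEEEproof}

Two blocks require more care, since they can be positively correlated. Let $F_n$ be the number of words in $\Z_q^n$ with no two adjacent nonzero letters:
\[
F_0=1,\qquad F_1=q,\qquad F_n=F_{n-1}+(q-1)F_{n-2}.
\]
Put $f(n)=q^{-2n-1}F_{n+1}$. In particular,
\[
f(0)=1,\qquad f(2)=\frac{q^2+q-1}{q^5},\qquad f(4)=\frac{q^3+3q^2-4q+1}{q^9}.
\]
We need the inequalities
\begin{equation}\label{eq:f}
f(2n+1)^2\leq f(2n)f(2n+2),\qquad f(n)^2\leq f(2n).
\end{equation}
The first follows from $F_{n-1}F_{n+1}-F_n^2=(-1)^n(q-1)^{n+1}$, which holds by induction. For the second, split a word counted by $F_{2n+1}$ at its middle letter; Cauchy--Schwarz gives $F_{n+1}^2\leq qF_{2n+1}$.

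For $\ell>k$ put $g=\ell-k$. For $\kappa\leq k$, let $n_r$ be the number of elements of $[0,\kappa-1]$ congruent to $r$ modulo $g$, and define
\begin{equation}\label{eq:pi}
\pi^{(\kappa)}=\prod_{r=0}^{g-1}f(2n_r),\qquad\pi=\pi_{k,\ell}=\pi^{(k)}.
\end{equation}
For $\ell\leq k$ put $\pi=0$. If $\ell>k$, then $\pi\geq q^{-3k}$ because $F_{2n+1}\geq q^{n+1}$, and $\pi^{(k-1)}\leq q^4\pi$ because $F_n$ is nondecreasing.

\begin{lemma}\label{lem:two}
Let $\ell>k$ and $I=[0,\kappa-1]$ with $\kappa\leq k$. Let $P_\Delta$ be the probability that $Q_j$ holds for all $j\in I\cup(I+\Delta)$.
\begin{enumerate}
\item If $0\leq m\leq g$, then $P_{\ell-m}\leq q^m\pi^{(\kappa)}$.
\item If $\Delta\geq k+\ell$, then $P_\Delta\leq\pi^{(\kappa)}$.
\item If $\ell\geq4k$ and $\Delta\geq k$, then $P_\Delta\leq\pi^{(\kappa)}$.
\end{enumerate}
Moreover, for $\Delta=\ell$, group the equations $Q_j,Q_{j+\ell}$ by the residue $r$ of $j\in I$ modulo $g$. Different groups use disjoint sets of letters, and group $r$ holds with probability exactly $f(2n_r)$.
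\end{lemma}
\begin{IEEEproof}
1) Write $A_j=x_j$, $B_j=x_{j+k}$, $C_j=x_{j+2k}$ and $D_j=x_{j+3k}$. As equalities of multisets, the equations are
\[
\{A_j,C_{j+g}\}=\{B_j,B_{j+g}\}\quad(j\in I),\qquad
\{B_j,D_{j+g}\}=\{C_j,C_{j+g}\}\quad(j\in I+g-m).
\]
The four kinds of letters that occur here have positions in
\[
[0,k),\qquad[k,2k+g),\qquad[2k+g-m,\,3k+2g-m),\qquad[3k+2g-m,\infty),
\]
respectively. So at most $m$ of the $B$'s coincide with $C$'s, and there are no other coincidences. If we treat all the letters as independent, the true model is obtained by conditioning on an event of probability at least $q^{-m}$. It suffices to prove the bound $\pi^{(\kappa)}$ in the independent model.

In that model the residues modulo $g$ are independent. Arrange the letters of one residue along the path
\[
\dots,C_j,B_j,C_{j+g},B_{j+g},\dots.
\]
Each equation requires one term of the path, its \emph{center}, to equal one of its two neighbors. It then determines a letter $A_j$ or $D_{j+g}$ that occurs nowhere else. Label $C_j$ by $j$ and $B_j$ by $j+m$. The labels are nondecreasing along the path, and the centers are the terms with labels in $I+g$. So the centers are consecutive.

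With $n$ centers, the condition is that no two adjacent ones among $n+1$ successive differences along the path are both nonzero. The equations therefore hold with probability $q^{-n}\cdot F_{n+1}q^{-n-1}=f(n)$.

Let residue $r$ have $s_r$ centers of kind $C$ and $s'_r$ of kind $B$. Both lists $(s_r)$ and $(s'_r)$ are rearrangements of $(n_r)$, so $|s_r-s'_r|\leq1$. By~\eqref{eq:f},
\[
\prod_rf(s_r+s'_r)\leq\prod_r\sqrt{f(2s_r)f(2s'_r)}=\pi^{(\kappa)}.
\]
For $m=0$ there are no coincidences and $s_r=s'_r=n_r$, which gives the last assertion of the lemma.

2) Condition on all letters before position $k$, and consider only $Q_j$ for $j\in I$. A residue with $n$ equations imposes conditions $a_i\in\{v_{i-1},v_i\}$ for $i\in[1,n]$, where the $a_i$ are fixed and the $v_i$ are its $B$'s. It also determines $n$ further letters. At most $F_{n+1}$ choices of $(v_0,\dots,v_n)$ are possible. This follows by induction, since either $v_0=a_1$, or $v_0\neq a_1$ and $v_1=a_1$. So the conditional probability is at most $\prod_rf(n_r)$.

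The same holds for $I+\Delta$, given all letters before position $\Delta+k$. These include all letters of the first family. Hence $P_\Delta\leq\prod_rf(n_r)^2\leq\pi^{(\kappa)}$.

3) Within each family, the equations use disjoint letters. Let $V$ be the set of positions used by both families. For $j\in I$, the positions of $Q_j$ that belong to $V$ lie in $\{j+\ell,j+k+\ell\}$ if $\Delta\geq2k$, and in $\{j+k,j+k+\ell\}$ otherwise. Given the two letters at such a pair, $Q_j$ has probability $1/q$ if they are equal and $1/q^2$ if not. The mean square of this probability is $f(2)$.

By Jensen's inequality, the conditional probability of the first family given the letters in $V$ has mean square at most $f(2)^\kappa$. By reflection, so does that of the second. The two families are conditionally independent, so Cauchy--Schwarz gives $P_\Delta\leq f(2)^\kappa=\pi^{(\kappa)}$.
\end{IEEEproof}

We can now give the new upper bound on the rate.

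\begin{theorem}\label{th:upper}
If $\ell\geq3k/2$, then $1-\rho\geq(2k)^{-O(1)}\pi$.
\end{theorem}
\begin{IEEEproof}
Index a word of length $2K+2$ from $0$, and put $\eta=\sz_0-\sz_1$. Let $S$ be the event
\[
x_K=1,\quad x_{K+1}=0,\quad y[K,K+k]=(0^k,\eta),\quad y[K+\ell,K+\ell+k]=(0^k,-\eta).
\]
By~\eqref{eq:gen}, transposing $x_K$ and $x_{K+1}$ adds $\eta X^K(1-X^k)(1-X^\ell)$ to $y(X)$. The two displayed factors become $(\eta,0^k)$ and $(-\eta,0^k)$. The new word is equivalent to the old one and lexicographically smaller. Hence no translate of $S$ occurs in a minimal word.

To bound $\Pr(S)$, start from the word with ones at $0,k,K,K+\ell,K+k+\ell$ and zeros elsewhere. Put $\delta_j=e_j-e_{j-\ell}$, so that $y_j=\delta_{j-k+1}+\dots+\delta_j$. On the range $[\ell,2K+1]$ this word has
\[
\delta(X)=\eta\,(X^\ell-X^K+X^{K+1}-X^{K+k+\ell}),
\]
and so it satisfies $S$.

Let $I=[0,k-1]$. The event $S$ is determined by $x_K$, $x_{K+1}$, the differences between the two sides of $Q_j$ for $j\in I\cup(I+\ell)$, and the two sums
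\[
y_K=\sum_{j\in I}(e_{j+\ell}-e_j),\qquad y_{K+\ell}=\sum_{j\in I}(e_{j+2\ell}-e_{j+\ell}).
\]
Use the groups of Lemma~\ref{lem:two}. The five ones and $x_{K+1}$ lie in the groups of $j=0$ and $j=k-1$, and we leave those groups unchanged. Every other group is all zero. We may replace these groups by any solutions of their equations, provided that their total contribution to each of the two sums is zero.

Since $g\geq k/2$, each nonempty group has $n_r\in\{1,2\}$, and thus a bounded number of letters. Suppose there are $s$ free groups of one of these two sizes, each with $N=O(1)$ solutions. Leave $s\bmod N$ of them zero, and use every solution equally often on the rest. The set of solutions is invariant under permutations of the alphabet, so the contributions cancel. The number of such assignments is a largest multinomial coefficient, and is at least $N^{s-N}(k+1)^{-N}$. Lemma~\ref{lem:two} now gives $\Pr(S)\geq(2k)^{-O(1)}\pi$.

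Finally, $S$ depends only on the positions $[0,2k-1]+\{0,\ell,2\ell\}$, a set with at most $20k$ differences. A greedy choice gives $n/(20k)-O_{k,\ell}(1)$ disjoint translates of it in $[1,n]$. They are independent, so Lemma~\ref{lem:min} yields $(1-\rho)\ln q\geq\Pr(S)/(20k)$.
\end{IEEEproof}

For the matching lower bound on the rate, we must show that no other ambiguity is much more likely.

\begin{definition}
A \emph{collision of type $(a,b)$} is a pair of words $(u,u')$ with the same first $K$ letters and the same last $K$ letters, such that $\partial u$ and $\partial u'$ arise from one sequence $w$ by inserting $a$ and $b$ blocks, respectively, and no zero run of $w$ receives blocks on both sides. Its \emph{shape} consists of $|w|$ and the insertion points.
\end{definition}

Given the shape, each of $u,u'$ determines the other. If $a=b$, then $e'-e$ vanishes on the first and last $K$ positions, and~\eqref{eq:gen} gives
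\begin{equation}\label{eq:div}
(1-X^k)U(X)\ \text{ divides }\ \partial u'(X)-\partial u(X).
\end{equation}

\begin{lemma}\label{lem:coll}
The words $u$ that occur in collisions $(u,u')$ of types $(2,0)$, $(2,1)$ or $(2,2)$ with $|w|\leq L$ have total weight
\[
O(L^5)\big(q^{-2k-\ell/2}+q^{-3k}+q^{-k-\ell}\theta^k+\pi\big).
\]
\end{lemma}
\begin{IEEEproof}
There are $O(L^5)$ shapes. We fix one and bound the probability that a random word of the right length can serve as $u$.

\textbf{Types $(2,0)$ and $(2,1)$.} Write $|u|-|u'|=ik$ with $i\in\{1,2\}$, and put $s=(e_1,\dots,e_K)$. Let $Z$ be the invertible $K\times K$ matrix that advances the recurrence $y_j=0$ by one step. The last $K$ vectors of $u$ equal $Z^{|u|-K}s$ plus a linear function of $\partial u$, and similarly for $u'$. Their equality therefore expresses $(Z^{ik}-\mathrm{Id})s$ as a linear function of $\partial u$.

The kernel of $Z^{ik}-\mathrm{Id}$ corresponds to the solutions of the recurrence that have period $ik$. Its dimension is the number of $ik$-th roots of unity that are roots of $(1-X^k)U(X)$. This is at most $k+\ell/2$, since at most half of the $\ell$-th roots of unity satisfy $\omega^k=-1$. Together with the two blocks, we get at least $2k+\ell/2-1$ independent equations. Now apply (P2).

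\textbf{Type $(2,2)$, $\ell\leq k$.} By Lemma~\ref{lem:one} and (P1), the two blocks have probability at most $q^{-2k}\theta^{\ell-1}\leq q^{-k-\ell}\theta^{k-1}$.

\textbf{Type $(2,2)$, $\ell>k$.} Let the blocks be inserted after $a_1\leq a_2$ entries of $w$ for $u$, and after $b_1\leq b_2$ entries for $u'$. Put $J_i=(\min(a_i,b_i),\max(a_i,b_i)]$. The $i$-th blocks of the two sides lie in different zero runs, so we may place them at the facing ends of these runs. This preserves the order on each side. We therefore count only shapes and words for which each $J_i$ begins and ends with a nonzero entry of $w$. As $|u|=|u'|$, we may bound the probability for either word, and we may assume $a_1<b_1$.

We have
\[
\partial u(X)=w(X)-(1-X^k)\sum_{i=1}^2X^{k(i-1)}\sum_{j>a_i}w_jX^j,
\]
and likewise for $u'$. By~\eqref{eq:div}, $U$ divides
\begin{equation}\label{eq:T}
\sum_{j\in J_1}w_jX^j\ \pm\ X^k\sum_{j\in J_2}w_jX^j,
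\end{equation}
where the sign is $+$ exactly when $a_2<b_2$. Let $T_j$ be the sum of the coefficients of~\eqref{eq:T} whose exponents are congruent to $j$ modulo $\ell$. Divisibility by $U$ means that all the $T_j$ are equal.

\emph{Case 1: $J_1$ and $J_2+k$ together miss a residue modulo $\ell$.} Then all $T_j$ vanish. Cut the cycle of residues at the missed one. The two intervals become arcs whose entries cancel, and their end entries are nonzero, so the arcs coincide. Thus $J_2+k=J_1+r\ell$ for some $r\geq1$. Put $m=|J_1|$.

If $a_2<b_2$, the blocks of $u$ start at distance $r\ell$. If $a_2>b_2$, those of $u$ start at distance $r\ell+m$ and those of $u'$ at distance $r\ell-m$. Lemma~\ref{lem:two} with $\kappa=k-1$, applied to $u$, gives $O(\pi)$ unless $a_2>b_2$ and $r=1$.

In that remaining case $m\leq g$, since the blocks of $u'$ are disjoint. The $m$ entries of $\partial u'$ following its second block repeat the $m$ entries preceding its first. By Lemma~\ref{lem:two} and (P1), the probability is at most $q^m\pi^{(k-1)}\cdot q^{-m}=O(\pi)$.

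\emph{Case 2: every residue is met.} We find $k$ of the $T_j$ that are independent forms in the entries of $w$. Their equality and the two blocks then give $3k-1$ independent equations, and (P2) finishes the proof.

If $J_1\cap J_2=\emptyset$, each entry occurs in at most one sum, so all $\ell$ sums are independent. Otherwise $J_1\cap J_2=(a_2,b_1]$, and we select $T_j$ for $j\in(a_2,a_2+k]$. For a selected $j\leq b_1$, the entry $w_j$ occurs in $T_j$ and in at most one other selected sum, namely $T_{j-g}$. For a selected $j>b_1$, it follows that $T_j$ contains no entry indexed by $J_1\cap J_2$. It contains some other entry, and that entry occurs in no other sum. The selected forms are thus triangular, and hence independent.
\end{IEEEproof}

Let $H=\lceil3k\ln q/\ln(1/\theta)\rceil$. Then $3k\leq H=O(k)$ and $\theta^H\leq q^{-3k}$. We treat $\ell\leq2H$ and $\ell>2H$ separately.

\begin{theorem}\label{th:short}
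If $k$ is sufficiently large and $\ell\leq2H$, then
\[
(1-\rho)\ln q\leq(q-1)q^{-k-\ell}+k^{O(1)}\big(q^{-k-\ell}e^{-c\sqrt k}+q^{-2k-\ell/2}+q^{-3k}+\pi\big).
\]
\end{theorem}
\begin{IEEEproof}
Put $L=15k\ell=O(k^2)$, and forbid the following words.
\begin{itemize}
\item[$\cF_1$:] The words $av$, where $v$ is $k$-periodic of length $K+k$ and $a\neq v_k$. The weight is $(q-1)q^{-k-\ell}$.
\item[$\cF_2$:] The words $u$ of length $3k\ell+1$ with $u_1=u_{1+\ell}=\dots=u_{1+3k\ell}$. The weight is $q^{-3k}$.
\item[$\cF_3$:] The words $u$ with $|\partial u|\leq L$ such that $\partial u$ has three disjoint blocks. By (P1), the weight is at most $L^4q^{-3k}$.
\item[$\cF_4$:] The words $u$ with $\partial u=0^kw$, where $\ell\leq|w|\leq L$, $U$ divides $w(X)$, and $u[1,K+k]$ is not $k$-periodic. The last $\ell-1$ entries of $w$ are determined by the others. By Lemma~\ref{lem:one} and (P1), the weight is $O(Lq^{-k-\ell}e^{-c\sqrt k})$.
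\item[$\cF_5$:] The words counted in Lemma~\ref{lem:coll}.
\end{itemize}
The total weight is exponentially small in $k$, and all lengths are $O(k^2)$, so Lemma~\ref{lem:count} applies. Partition the words of length $n$ that avoid these factors according to their first $K$ letters, their last $K$ letters, and the length of the first zero run of $\partial x$. There are at most $q^{2K}(n+1)$ parts. The theorem follows once we show that distinct words $x,x'$ in one part are never equivalent.

Suppose they are. Give each zero run the smaller of its two lengths, to get a sequence $w$ from which $\partial x$ and $\partial x'$ arise by inserting blocks. Read both words from left to right, starting after their first $K$ letters. A \emph{common step} reads one entry of $w$ in both words. An \emph{event} reads one inserted block in one word. The \emph{state} of a word is its last $K$ letters read.

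The two states agree at the beginning and at the end. A common step preserves both agreement and disagreement of the states. Moreover, the last $k$ values of $R$ are always the same in both words, because a common step appends the same value to both, and an event repeats these $k$ values.

Consider the stretch from just before the first event until the states next agree. It ends with an event, and the factors $u,u'$ that it covers, including the initial states, form a collision. Within the stretch, consecutive events are separated by fewer than $3k\ell$ common steps. Indeed, otherwise we obtain two different factors of length $K+3k\ell$ with the same window compositions. The difference of their $e$-sequences is $\ell$-periodic and nonzero. Each factor is then constant on a residue class modulo $\ell$, which gives a word of $\cF_2$.

If one side has at least three events, then some side has three among the first five. They span at most $4\cdot3k\ell+3k\leq L$ entries, giving a word of $\cF_3$. So each side has at most two events, and $|\partial u|,|\partial u'|\leq L$. If some side has two, we get a word of $\cF_5$. Assume the first event is in $x$. Two cases remain.

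If the type is $(1,0)$, then $|u|=K+k$ and its first and last $K$ letters agree, so $u$ is $k$-periodic. Extend it to the left as far as the periodicity allows. The extension does not reach the start of $x$, because no event lies in the first zero run. We get a word of $\cF_1$.

If the type is $(1,1)$, then $\partial u=0^kv$ and $\partial u'=v0^k$ with $v\neq0$. By~\eqref{eq:div}, $U$ divides $v(X)$, so $|v|\geq\ell$. The states disagree after the first event, so $u[1,K+k]$ is not $k$-periodic. Thus $u\in\cF_4$.
\end{IEEEproof}

The same proof for longer windows would lose a power of $\ell$. We avoid this by forbidding patterns that involve only $O(k)$ letters.

\begin{theorem}\label{th:long}
If $k$ is sufficiently large and $\ell>2H$, then $1-\rho=O(k^2\pi)$.
\end{theorem}
\begin{IEEEproof}
Here $\pi=f(2)^k\geq q^{-3k}$. Call $x$ \emph{good} if none of the following occurs in it.
\begin{itemize}
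\item[(G1)] Two disjoint blocks of $\partial x$ start at distance $r\ell+s$, where $0\leq r\leq3k$ and $|s|\leq2H$.
\item[(G2)] $x_j=x_{j+\ell}=\dots=x_{j+3k\ell}$ for some $j$.
\item[(G3)] $x_{j+k}\in\{x_j,x_{j+k+\ell}\}$ for $H$ consecutive values of $j$.
\end{itemize}
At a given position, and for given $r,s$, each has probability $O(\pi)$. For (G1) this is part 3 of Lemma~\ref{lem:two}. For (G3), the compared pairs of positions form a forest, so the probability is $\theta^H$. There are $O(k^2)$ patterns, and each involves $O(k)$ letters. So each occurrence shares letters with $O(k^4)$ others. By Lemma~\ref{lem:lll}, there are at least $q^n(1-O(\pi))^{O(k^2)n}$ good words.

It suffices to show that distinct good words $x,x'$ of length $n$, with the same first $K$ letters and the same last $(3k+1)\ell$ letters, are not equivalent. Suppose they are, and let $i_1$ be the first position where they differ. It is also the first position where $y$ and $y'$ differ, and $K<i_1\leq n-(3k+1)\ell$.

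A \emph{move at $i$} is an interval starting at $i$ on which one of $y,y'$ reads $0^kv$ and the other reads $v0^k$, where $1\leq|v|\leq H$ and $v_1\neq0$. Write $v(X)=\sum_jv_jX^{j-1}$. The move contributes $\pm X^iv(X)$ to $R'-R$, and
\begin{equation}\label{eq:move}
\pm X^iv(X)\frac{1-X}{1-X^\ell}
\end{equation}
to $e'-e$. The latter is supported on $[i,i+H]+\{0,\ell,2\ell,\dots\}$. Both $y$ and $y'$ have a block starting in $[i,i+H]$.

We claim that all differences between $y$ and $y'$ up to position $i_1+3k\ell$ are covered by successive disjoint moves, the first of them at $i_1$. Assume that some moves have been found, and that the next difference after them is at $i\leq i_1+3k\ell$. The sequences $y[i,n]$ and $y'[i,n]$ have the same reduction and different first entries. So one of them, say $y$, starts with a block, and $y'_i\neq0$.

By (G1), no earlier move has its support~\eqref{eq:move} meeting $[i-\ell,i-\ell+H)$. Hence $x$ and $x'$ agree there. Also $R_{j+k}=R_j=R'_j$ for $j\in[i-k,i)$. Suppose that $y_{j+k}=y'_j$ for all $j\in[i,i+H)$. Then $R_{j+k}=R'_j$ for these $j$ as well, and taking successive differences gives
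\[
e_{j+k}-e_{j+k-\ell}=e'_j-e_{j-\ell}\qquad(j\in[i,i+H)).
\]
So $x_{j+k-\ell}\in\{x_{j-\ell},x_{j+k}\}$ for these $j$, contradicting (G3).

Let $m<H$ be least with $y_{i+m+k}\neq y'_{i+m}$. Comparing reductions again, a block starts either at $i+m+k$ in $y$ or at $i+m$ in $y'$. The first option contradicts (G1). The second gives a move at $i$, which proves the claim.

By (G1), no move other than the first contributes to $e'-e$ at the positions $i_1+r\ell$ with $0\leq r\leq3k$. The first move contributes the same nonzero vector at all of them, by~\eqref{eq:move} and $H<\ell$. Thus $x$ is constant on these positions, contradicting (G2).
\end{IEEEproof}

To state the combined result, put
\[
\gamma_1=\log_q\frac{q^2+q-1}{q^2},\qquad
\gamma_2=\log_q\frac{q^3+3q^2-4q+1}{q^3},\qquad
\alpha_q=2-\frac{\gamma_1}{1+2\gamma_1-\gamma_2}.
\]
Since $\gamma_1>0$ and $\gamma_2<1$, we have $3/2<\alpha_q<2$.

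\begin{theorem}\label{th:main}
Fix $q\geq2$.
\begin{enumerate}
\item There is a constant $c_q$ such that, for all $k,\ell\geq1$,
\[
(2k)^{-c_q}\big(q^{-k-\ell}+\pi_{k,\ell}\big)\leq1-\rho\leq(2k)^{c_q}\big(q^{-k-\ell}+\pi_{k,\ell}\big).
\]
\item For every $\varepsilon>0$, uniformly over $1\leq\ell\leq(\alpha_q-\varepsilon)k$,
\[
1-\rho=\big(1+O_{q,\varepsilon}(e^{-c'\sqrt k})\big)\frac{q-1}{q^{k+\ell}\ln q}.
\]
\item If $k\to\infty$ and $\ell/k\to\alpha\in[0,\infty]$, then
\[
-\frac1k\log_q(1-\rho)\ \longrightarrow\
\begin{cases}
1+\alpha,&\alpha\leq\alpha_q,\\
3-(2\alpha-3)\gamma_1-(2-\alpha)\gamma_2,&\alpha_q\leq\alpha\leq2,\\
3-\gamma_1,&\alpha\geq2.
\end{cases}
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We first evaluate $\pi$. If $k<\ell\leq3k/2$, then every $n_r$ is at least $2$. We have $F_5\leq\frac{13}{16}q^4$ and $F_{n+2}\leq F_nF_2\leq\frac34q^2F_n$. Hence $F_{2n+1}\leq(13/16)^{n/2}q^{2n}$ for $n\geq2$, and
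\begin{equation}\label{eq:small}
\pi=q^{-k-\ell}\prod_r\frac{F_{2n_r+1}}{q^{2n_r}}\leq q^{-k-\ell}(13/16)^{k/2}.
\end{equation}
If $3k/2\leq\ell\leq2k$, then $2\ell-3k$ of the $n_r$ equal $1$ and $2k-\ell$ equal $2$. So
\begin{equation}\label{eq:mid}
\pi=f(2)^{2\ell-3k}f(4)^{2k-\ell}=q^{-k-\ell}\,q^{(1+2\gamma_1-\gamma_2)(\ell-\alpha_qk)}.
\end{equation}
If $\ell\geq2k$, then $\pi=f(2)^k=q^{-(3-\gamma_1)k}\geq q^{-k-\ell}$.

The left inequality in 1) follows from~\eqref{eq:old}, \eqref{eq:small} and Theorem~\ref{th:upper}. For the right one, note that $q^{-3k}\leq q^{-k-\ell}+\pi$ always holds, and that $q^{-2k-\ell/2}$ is the geometric mean of $q^{-3k}$ and $q^{-k-\ell}$. Theorems~\ref{th:short} and~\ref{th:long} then cover large $k$. For bounded $k$ we enlarge $c_q$, using $1-\rho\leq1$ and $q^{-k-\ell}+\pi\geq q^{-3k}$.

In the range of 2), each of $q^{-3k}$, $q^{-2k-\ell/2}$ and $\pi$ is smaller than $q^{-k-\ell}$ by a factor exponential in $k$. For $\pi$ this follows from~\eqref{eq:small} and~\eqref{eq:mid}. So 2) follows from~\eqref{eq:old} and Theorem~\ref{th:short}. Part 3) follows from 1) and the values of $\pi$.
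\end{IEEEproof}

Table~\ref{tab} collects the estimates. Numerically, $\alpha_2\approx1.659$ and $\alpha_4\approx1.869$. The largest exponent $3-\gamma_1$ is about $2.678$ for $q=2$ and $2.876$ for $q=4$.

\begin{table}[ht]
\caption{The loss $1-\rho$ for fixed $q$ and $\varepsilon>0$, as $k\to\infty$}\label{tab}
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c}
\hline\hline
Range & Loss & Precision\\
\hline
$\ell\leq(\alpha_q-\varepsilon)k$ & $(q-1)q^{-k-\ell}/\ln q$ & factor $1+o(1)$\\
$\ell\leq\alpha_qk$ & $q^{-k-\ell}$ & polynomial in $k$\\
$\alpha_qk\leq\ell\leq2k$ & $f(2)^{2\ell-3k}f(4)^{2k-\ell}$ & polynomial in $k$\\
$\ell\geq2k$ & $\big((q^2+q-1)/q^5\big)^k$ & polynomial in $k$\\
\hline\hline
\end{tabular}
\end{table}

\section{Correcting a Constant Number of Errors}\label{sec:const}

In this section, constants may depend on $q,k,\ell$ and $t$. Using Sidon sets as in~\cite{KovTan}, Yu, Ye and Schwartz showed that codes correcting $t$ errors exist with redundancy at most $t\log_qn+O(1)$~\cite[Corollary 24]{YYS}. Their converse needs $\ell\mid k$, because otherwise removing a duplication from a read vector need not leave a read vector. We remove this hypothesis by applying sphere packing to a subfamily of the errors that always preserves read vectors.

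\begin{theorem}\label{th:t}
For all fixed $q\geq2$ and $k,\ell,t\geq1$, the minimum redundancy of a code of length $n$ correcting $t$ errors is $t\log_qn+O(1)$.
\end{theorem}
\begin{IEEEproof}
Only the lower bound needs proof. Cut a word into $\lfloor n/(K+2)\rfloor$ disjoint segments of length $K+2$. By the Chernoff bound, in all but $q^ne^{-c'n}$ words at least $cn$ of the segments equal $10^K1$.

Such a segment produces $k$ consecutive entries $\ell\sz_0$ in the read vector. Replacing it by $10^{K+k}1$ duplicates these entries and changes nothing else. Making this replacement in any $t$ of the segments gives a word of length $n+tk$ whose read vector is a possible output. Different choices give different words, as their run lengths differ. Different codewords give disjoint sets of words, since the code corrects $t$ errors. Hence, for large $n$,
\[
|\mathcal C|\leq\frac{q^{n+tk}}{\binom{\lfloor cn\rfloor}{t}}+q^ne^{-c'n}=O\Big(\frac{q^n}{n^t}\Big).
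\]
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

For a fixed alphabet, the cost of correcting unboundedly many backtracking errors is now known up to a factor polynomial in $k$, for every window length. Periodic factors account for it when $\ell<\alpha_qk$, and hidden transpositions account for it when $\ell>\alpha_qk$. Lengthening the window beyond $2k$ no longer improves the exponent. For a constant number of errors, the optimal redundancy is known up to an additive constant for all $k$ and $\ell$.

We have not found a closed form for $\rho$ at individual parameters with $\ell\geq3$ and $\ell\nmid k$. The polynomial factor in Theorem~\ref{th:main} is not optimized, so that theorem is not meant to give numerical bounds for small $k$. The exact polynomial factor above the threshold, and efficient encoders that attain the optimal loss, remain open.

\end{document}
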